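# When Does the Sinc Kernel Beat Every Nonnegative Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all square integrable densities for which the sinc estimator has a strictly better order of mean integrated squared error than every estimator with a nonnegative kernel. The necessary and sufficient condition is slow variation of $\int_0^\lambda t^4|\varphi(t)|^2dt$, where $\varphi$ is the characteristic function. Under this condition the cross-validated sinc estimator is almost surely of better order than the best nonnegative kernel chosen with knowledge of both the sample and the density. If $|\varphi(t)|\sim ct^{-\alpha}$ with $\alpha<5/2$, the orders coincide. The sinc estimator then has the smaller constant exactly when $\alpha$ exceeds a universal critical value, which lies between $2.2$ and $2.3$.

*Key words:* Kernel estimation, Sinc kernel, Mean integrated squared error, Slow variation, Empirical characteristic function, Epanechnikov kernel

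**Contents**

1. Introduction
2. The MISE of the estimators
3. Bandwidth selection
4. The best conventional estimator
5. A necessary and sufficient condition for superiority of the sinc estimator
6. Comparison of the constants
7. Examples

## 1. Introduction

Suppose that a square integrable density $f$, with characteristic function $\varphi$, is estimated from independent observations $X_1,\dots,X_n$ by
$$\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-1}K(x/h).$$
The kernel $K$ is called *conventional* if it is a square integrable probability density. We compare such kernels with the sinc kernel $\sin x/(\pi x)$. The criteria are the integrated squared error (ISE) and its expectation (MISE).

The Fourier analysis of the MISE goes back to Watson and Leadbetter (1963) and, for the sinc kernel, to Davis (1975, 1977). Cline (1990) found precise asymptotics for kernels of fixed shape and for the unrestricted optimal kernel, under regular variation assumptions on $\varphi$. Finite sample upper bounds are given by Hjort and Ushakov (1999).

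The closest result is Theorem 4.1 of Glad, Hjort and Ushakov (2007). It states that if
$$|\varphi(t)|=o(t^{-5/2}),\qquad t\to\infty,\tag{1.1}$$
then the minimal MISE of the sinc estimator is of smaller order than that of any fixed conventional kernel. The same conclusion is known when $f''\in L_2$; see Section 8 of that paper and Tsybakov (2009, Sections 1.2.4 and 1.3). In the latter case the best fixed conventional kernel is that of Epanechnikov (1969); see also Kabgani and Lotfian (2026).

We improve this theorem in three respects.

First, (1.1) is replaced by a necessary and sufficient condition:
$$\int_0^{2\lambda}t^4|\varphi(t)|^2dt\Big/\int_0^{\lambda}t^4|\varphi(t)|^2dt\to1,\qquad\lambda\to\infty.\tag{1.2}$$

Second, the conclusion is stronger. The bandwidth of the sinc estimator is computed from the data alone. Its competitor may choose the whole conventional kernel, shape included, separately for each sample and with knowledge of $f$. Under (1.2) the ratio of the two errors still tends to zero almost surely.

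Third, we make the comparison when (1.2) fails. The upper limit of the MISE ratio is of order $\tau^{1/5}$, where $\tau\le1/2$ is an index measuring the departure from (1.2). For $|\varphi(t)|\sim ct^{-\alpha}$, the sinc estimator remains better than all conventional ones down to a critical exponent $\alpha_*\in(2.2,\,2.3)$, and is worse than the best of them below it.

Section 2 introduces $\tau$ and estimates the MISE of the sinc estimator. Section 3 deals with the bandwidth. In Section 4 we find the error of the best conventional estimator. The main result, Theorem 5.2, is proved in Section 5. The critical exponent is studied in Section 6, and Section 7 contains examples.

## 2. The MISE of the estimators

Let $\mathcal K$ be the set of all conventional kernels, symmetric or not. It is closed under rescaling, so the bandwidth can be absorbed in the kernel. Let $\mathcal K_0$ consist of the symmetric $K\in\mathcal K$ with finite variance $\sigma_K^2$. We write $\psi$ for the characteristic function of $K$, $\varphi_n$ for the empirical characteristic function, and
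$$R(K)=\int K^2,\qquad v(K)=\int_0^\infty|\psi|^2=\pi R(K).$$
Positive constants $c,C$ may depend on $f$ and on fixed parameters, but not on $n$.

By Parseval's identity, the ISE and MISE of $n^{-1}\sum K(x-X_j)$ are
$$I_n(K)=\frac1\pi\int_0^\infty|\psi\varphi_n-\varphi|^2,\tag{2.1}$$
$$M_n(K)=\frac1\pi\int_0^\infty|1-\psi|^2|\varphi|^2+\frac1{\pi n}\int_0^\infty|\psi|^2(1-|\varphi|^2).\tag{2.2}$$
Put
$$M_n^*=\inf_{K\in\mathcal K}M_n(K),\qquad I_n^*=\inf_{K\in\mathcal K}I_n(K).$$
The variable $I_n^*$ is measurable because $I_n$ is continuous on the separable set $\mathcal K\subset L_2$. It is a lower bound for the ISE of every conventional estimator, however its kernel and bandwidth are selected, and $EI_n^*\le M_n^*$.

Define
$$T(\lambda)=\int_\lambda^\infty|\varphi(t)|^2dt,\qquad H(\lambda)=\int_0^\lambda t^4|\varphi(t)|^2dt,\qquad B(\lambda)=T(\lambda)+\lambda^{-4}H(\lambda),$$
and
$$\tau=\limsup_{\lambda\to\infty}\frac{T(\lambda)}{B(\lambda)}\in[0,1].$$
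Condition (1.2) says that $H$ is slowly varying. The function $B$ decreases strictly to zero, and $-\lambda B'/B=4(1-T/B)$. Hence, if $T\le\theta B$ on $[t_0,\infty)$ with $t_0>0$, then
$$(t/s)^{4(1-\theta)}\le B(s)/B(t)\le(t/s)^4,\qquad t_0\le s\le t.\tag{2.3}$$
Such a $t_0$ exists for every $\theta\in(\tau,1)$ and for $\theta=1$. We call these values of $\theta$ admissible.

Define $\lambda_n$ and $r_n$ by
$$B(\lambda_n)=\lambda_n/n=r_n.$$
Then $\lambda_n\to\infty$ and $r_n\to0$, and (2.3) gives $\lambda_n\ge cn^{1/5}$.

Let $S_n$ be the infimum over $h$ of the MISE of the sinc estimator. Formulas (2.1) and (2.2) hold for this estimator with $\psi$ the indicator of $[-1/h,1/h]$. Therefore
$$\pi S_n=s_n+O(1/n),\qquad s_n=\min_{\lambda\ge0}\{T(\lambda)+\lambda/n\}\le2r_n.\tag{2.4}$$

The first lemma is a form of the classical truncated moment criterion for attraction to the normal law (Feller, 1971). In the same way, $\tau<1$ corresponds to Feller's condition of stochastic compactness.

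**Lemma 2.1.** *Condition (1.2) holds if and only if $\tau=0$.*

**Proof.** If $\tau=0$, then $H\sim\lambda^4B$, and $B(\lambda)/B(2\lambda)\to16$ by (2.3). This gives (1.2).

Conversely, let $0<\varepsilon\le1$ and $H(2\lambda)\le(1+\varepsilon)H(\lambda)$ for all large $\lambda$. For such $\lambda$,
$$\lambda^4T(\lambda)\le\sum_{k\ge0}16^{-k}\{H(2^{k+1}\lambda)-H(2^k\lambda)\}\le\varepsilon H(\lambda)\sum_{k\ge0}\Big(\frac{1+\varepsilon}{16}\Big)^k\le2\varepsilon H(\lambda).\qquad\blacksquare$$

**Lemma 2.2.** *For every square integrable density,*
$$0.74\,\tau^{1/5}\le\limsup_{n\to\infty}\pi S_n/r_n\le2\tau^{1/5}.$$

**Proof.** By (2.4) we may replace $\pi S_n$ by $s_n$. Let $\theta$ be admissible. For $\lambda=\theta^{1/5}\lambda_n$ and large $n$, (2.3) gives $T(\lambda)\le\theta B(\lambda)\le\theta^{1/5}r_n$. Thus $s_n\le2\theta^{1/5}r_n$, and the upper bound follows.

Let $\tau>0$. Choose $t_k\to\infty$ with $T(t_k)/B(t_k)\to\tau$, and put $n=\lceil t_k/T(t_k)\rceil$. Then
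$$s_n\ge\min\{T(t_k),t_k/n\}=t_k/n.$$
So $s_n/r_n\ge y_k$, where $y_k=t_k/\lambda_n$. Since $B(t_k)\ge t_k/n$, we have $y_k\le1$. By (2.3), $\lambda_n/n\le y_k^{4(1-\theta)}B(t_k)$, that is,
$$y_k^{5-4\theta}\ge\frac{t_k}{nB(t_k)}\to\tau.$$
The upper limit is therefore at least
$$\tau^{1/(5-4\tau)}\ge\tau^{1/5}\tau^{4\tau/5}\ge e^{-4/(5e)}\tau^{1/5}\ge0.74\,\tau^{1/5}.\qquad\blacksquare$$

We shall measure frequencies in units of $\lambda_n$. Put
$$a_n(u)=\sqrt n\,\varphi(\lambda_nu),\qquad\mu_n(du)=\min(1,u^4)|a_n(u)|^2du.$$
By the definition of $\lambda_n$, $\mu_n$ is a probability measure on $[0,\infty)$. For symmetric $K\in\mathcal K$ let
$$q_K(u)=\frac{(1-\psi(u))^2}{\min(1,u^4)}\quad(u>0),\qquad q_K(0)=\frac{\sigma_K^4}4\in(0,\infty].$$
If $K\in\mathcal K_0$, then $q_K$ is bounded and continuous, and (2.2) gives
$$\pi M_n(K_{1/\lambda_n})/r_n\le\int q_K\,d\mu_n+v(K)\le\sup q_K+v(K).\tag{2.5}$$

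We also use the standard argument behind the optimality of the Epanechnikov kernel. If $Y$ has density $K$, then by the Cauchy–Schwarz inequality
$$E\min(Y^2,L^2)=L^2-\int(L^2-x^2)_+K(x)dx\ge L^2-\big(16L^5R(K)/15\big)^{1/2}.\tag{2.6}$$

## 3. Bandwidth selection

We need Talagrand's inequality in the following form (Massart, 2000). Let $\mathcal G$ be a countable class of real functions with $|g|\le b$ and $\operatorname{Var}g(X_1)\le\sigma^2$, and let $Z=\sup_{g\in\mathcal G}|\sum_{j\le n}(g(X_j)-Eg(X_j))|$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
$$P\{|Z-EZ|>\varepsilon EZ+C_\varepsilon(\sigma\sqrt{nx}+bx)\}\le2e^{-x},\qquad x>0.\tag{3.1}$$

Put
$$W_n(t)=n\int_0^t|\varphi_n-\varphi|^2,\qquad V_n(s,t)=n\int_s^t\overline\varphi\,(\varphi_n-\varphi).$$

**Lemma 3.1.** *For every $\delta>0$ there is $C$ such that, with probability at least $1-Cn^{-4}$, for all $0\le s\le t\le n$,*
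$$|W_n(t)-t|\le\delta t+C\log^2n,\qquad|V_n(s,t)|\le\delta\{nT(s)+t\}+C\log^2n.$$

**Proof.** Fix $s\le t\le n$. For $a$ in the unit ball of the complex space $L_2[0,t]$, put
$$g_a(x)=\operatorname{Re}\int_0^t\overline{a(u)}e^{iux}du.$$
Then $|g_a|\le\sqrt t$ and $\int g_a^2\le2\pi$. Hence $Eg_a^2(X_1)\le\sqrt t\int|g_a|f\le C\sqrt t$.

Let $a$ run over a countable dense subset of the ball. Then $N=\sqrt{W_n(t)}$ equals $Z/\sqrt n$, and $t-T(0)\le EN^2\le t$. Since $t\le n$, (3.1) gives
$$P\{|N-EN|>2\varepsilon\sqrt t+Cx\}\le2e^{-x}.$$
Integration yields $(\operatorname{Var}N)^{1/2}\le2\varepsilon\sqrt t+C$, and so $|EN-\sqrt t|\le2\varepsilon\sqrt t+C$. With $x=8\log n$ we obtain
$$|N-\sqrt t|\le4\varepsilon\sqrt t+C\log n$$
outside an event of probability $2n^{-8}$.

Next let $a$ be the restriction of $\varphi$ to $[s,t]$, normalized in $L_2$. (If this restriction vanishes, so does $V_n(s,t)$.) Bernstein's inequality for $g_a$ and $g_{ia}$ gives
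$$|V_n(s,t)|\le\sqrt{nT(s)}\,(\varepsilon\sqrt t+C\log n)$$
outside an event of probability $4n^{-8}$. For small $\varepsilon$, the last two bounds imply the required ones at $(s,t)$.

Finally, take a union bound over the $O(n^4)$ pairs of multiples of $1/n$ in $[0,n]$. Rounding $s$ up and $t$ down to this grid changes $W_n$ and $V_n$ by $O(1)$ and does not increase $nT(s)+t$. If the rounded points cross, then $V_n(s,t)=O(1)$. $\blacksquare$

For $n\ge3$, let $\hat\lambda$ be the smallest minimizer on $[0,n]$ of
$$Q_n(\lambda)=2\lambda-n\int_0^\lambda|\varphi_n(t)|^2dt.$$
Denote by $\hat I_n$ the ISE of the sinc estimator with bandwidth $1/\hat\lambda$. With the factor $n+1$ in place of $n$, this is least squares cross-validation. The next lemma is an auxiliary result of a familiar type; compare Stone (1984) and Dalelane (2005).

**Lemma 3.2.** *For every square integrable density, $(\hat I_n-S_n)/r_n\to0$ almost surely and in $L_1$.*

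**Proof.** Put $F(\lambda)=nT(\lambda)+\lambda$, and let $\lambda^\circ$ minimize $F$. Then $\lambda^\circ\le F(\lambda^\circ)=ns_n\le n$ for large $n$. We have
$$Q_n(\lambda)+nT(0)=F(\lambda)+\{\lambda-W_n(\lambda)\}-2\operatorname{Re}V_n(0,\lambda).$$
On the event of Lemma 3.1, the inequality $Q_n(\hat\lambda)\le Q_n(\lambda^\circ)$ therefore gives
$$F(\lambda^\circ)\le F(\hat\lambda)\le F(\lambda^\circ)+3\delta\{F(\hat\lambda)+F(\lambda^\circ)\}+C\log^2n.$$
Also $\pi n\hat I_n=F(\hat\lambda)+W_n(\hat\lambda)-\hat\lambda$. For $\delta\le1/6$ it follows that
$$|\pi\hat I_n-s_n|\le15\delta s_n+Cn^{-1}\log^2n.$$
Outside the event, $\pi\hat I_n\le T(0)+4n$. The lemma now follows from (2.4), the bound $r_n\ge cn^{-4/5}$ and the Borel–Cantelli lemma. $\blacksquare$

## 4. The best conventional estimator

Put $z_n(u)=\sqrt n\,(\varphi_n-\varphi)(\lambda_nu)$. For every $K\in\mathcal K$, (2.1) becomes
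$$\pi I_n(K_{1/\lambda_n})/r_n=\int_0^\infty|(\psi-1)a_n+\psi z_n|^2.\tag{4.1}$$
For $s>0$ we have $nT(s\lambda_n)/\lambda_n=\int_s^\infty|a_n|^2\le\max(1,s^{-4})$. So Lemma 3.1 and the Borel–Cantelli lemma provide an event $\Omega_0$ of probability one on which
$$\int_0^t|z_n|^2\to t,\qquad\int_s^t\overline{a_n}\,z_n\to0\qquad\text{for all }0<s<t.\tag{4.2}$$
We shall argue at a fixed point of $\Omega_0$, by the compactness and lower semicontinuity method of the calculus of variations. This is what allows the kernel to depend on the sample in an arbitrary way.

**Lemma 4.1.** *Fix a point of $\Omega_0$. Suppose that, along a subsequence, characteristic functions $\psi_n$ converge locally uniformly to $\psi$, and $D_n=\int_0^1|1-\psi_n|^2|a_n|^2$ is bounded. Then along this subsequence, for each $A\ge1$,*
$$\int_0^A|(\psi_n-1)a_n+\psi_nz_n|^2=\int_0^A|1-\psi_n|^2|a_n|^2+\int_0^A|\psi|^2+o(1).$$

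**Proof.** Expand the square. Approximating $|\psi|^2$ uniformly by step functions and using (4.2), we get $\int_0^A|\psi_nz_n|^2\to\int_0^A|\psi|^2$.

Let $0<\varepsilon<1$. The same approximation shows that the cross term over $[\varepsilon,A]$ tends to zero, because $\int_\varepsilon^A|a_nz_n|$ is bounded. The cross term over $[0,\varepsilon]$ is at most $2D_n^{1/2}(\varepsilon+o(1))^{1/2}$ in absolute value. Let $\varepsilon\to0$. $\blacksquare$

**Lemma 4.2.** *If $\tau<1$, then $\{\mu_n\}$ is tight, and each weak limit point $\mu$ satisfies*
$$\mu[0,u]\ge(1-\tau)u^{4\tau},\qquad0<u\le1.$$

**Proof.** Let $\tau<\theta<1$ and let $n$ be large. For $u\ge1$, (2.3) gives $\mu_n(u,\infty)=T(u\lambda_n)/r_n\le u^{-4(1-\theta)}$. This proves tightness. For $t_0/\lambda_n\le u\le1$,
$$\mu_n[0,u]=\frac{H(u\lambda_n)}{\lambda_n^4r_n}\ge(1-\theta)u^4\frac{B(u\lambda_n)}{B(\lambda_n)}\ge(1-\theta)u^{4\theta}.\tag{4.3}$$
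The set $[0,u]$ is closed, so the bound passes to $\mu$. Let $\theta\downarrow\tau$. $\blacksquare$

For a probability measure $\mu$ on $[0,\infty)$ define
$$J_\mu(K)=\int q_K\,d\mu+v(K),\qquad J(\mu)=\inf\{J_\mu(K):K\in\mathcal K\text{ symmetric}\}.$$

**Lemma 4.3.** *Let $\tau<1$, and let $\mu_n\to\mu$ weakly along a subsequence. Then $0<J(\mu)<\infty$. Along this subsequence $\pi M_n^*/r_n\to J(\mu)$, and $\pi I_n^*/r_n\to J(\mu)$ at every point of $\Omega_0$.*

**Proof.** *Upper bound.* Restrict a symmetric $K$ to an interval $[-L,L]$ of mass $w$, and renormalize. Then $q_K$ and $v(K)$ grow by at most the factor $w^{-2}$. Hence $J(\mu)$ equals the infimum over $\mathcal K_0$, which is finite.

Next convolve $K\in\mathcal K_0$ with a density proportional to $(\sin x/x)^4$, at a scale tending to zero. This does not increase $v$, and the corresponding functions $q$ converge boundedly to $q_K$. So it suffices to consider $K\in\mathcal K_0$ with compactly supported $\psi$.

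For such a kernel, (4.1) and Lemma 4.1 give $\pi I_n(K_{1/\lambda_n})/r_n\to J_\mu(K)$ on $\Omega_0$. Together with (2.5), this shows that both upper limits are at most $J(\mu)$.

*Tightness of good kernels.* Fix a point of $\Omega_0$, and let $\ell\le J(\mu)$ be the lower limit of $\pi I_n^*/r_n$. Along a further subsequence choose $K^{(n)}\in\mathcal K$ with
$$\pi I_n\big(K^{(n)}_{1/\lambda_n}\big)/r_n\to\ell.$$
On an auxiliary probability space, let $Y_n$ have density $K^{(n)}$ and characteristic function $\psi_n$. By (4.1), (4.2) and the triangle inequality in $L_2[0,1]$, the sequence $D_n$ of Lemma 4.1 is bounded.

Fix $\theta\in(\tau,1)$ and the corresponding $t_0$. Since $1-\cos x\ge x^2/3$ for $|x|\le2$,
$$|1-\psi_n(u)|\ge\tfrac13u^2y^2P(y\le|Y_n|<2y),\qquad0\le u\le1/y.$$
For $1\le y\le\lambda_n/t_0$, (4.3) therefore gives
$$D_n\ge\tfrac19(1-\theta)\,y^{4(1-\theta)}P(y\le|Y_n|<2y)^2.$$
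Summing over dyadic intervals, we obtain
$$P(y\le|Y_n|\le\lambda_n/t_0)\le Cy^{-2(1-\theta)}.$$

For the remaining range, choose $d>0$ with $|\varphi|\ge1/2$ on $[0,d]$. Then
$$\int_0^d|1-\psi_n(t/\lambda_n)|^2dt\le4r_nD_n\to0,$$
so $E\int_0^d\{1-\cos(tY_n/\lambda_n)\}dt\to0$. The function $\int_0^d(1-\cos tx)dt=d-x^{-1}\sin(dx)$ is bounded away from zero for $|x|\ge1/t_0$. Thus $P(|Y_n|>\lambda_n/t_0)\to0$, and $\{Y_n\}$ is tight.

*Lower bound.* Pass to a subsequence along which $Y_n\to Y$ in distribution. Then $\psi_n$ converges locally uniformly to the characteristic function $\psi$ of $Y$. The function
$$m(u,y)=\frac{1-\cos uy}{\min(1,u^2)}\quad(u>0),\qquad m(0,y)=\frac{y^2}2,$$
is nonnegative and jointly continuous. Let $\chi$ be continuous with compact support and $0\le\chi\le1$. By equicontinuity,
$$E\chi(Y_n)m(u,Y_n)\to E\chi(Y)m(u,Y)$$
uniformly in $u\in[0,A]$. Since $|1-\psi_n|\ge1-\operatorname{Re}\psi_n$, Lemma 4.1 and the weak convergence of $\mu_n$ give
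$$\ell\ge\int_{[0,A)}\{E\chi(Y)m(u,Y)\}^2\mu(du)+\int_0^A|\psi|^2.$$

Let $\chi\uparrow1$ and $A\to\infty$. It follows that $\psi\in L_2$. Hence $\operatorname{Re}\psi$ is the characteristic function of a symmetric $K\in\mathcal K$, with $q_K(u)=\{Em(u,Y)\}^2$ and $\ell\ge J_\mu(K)$. Consequently $\ell=J(\mu)=J_\mu(K)>0$.

The lower bound for $M_n^*\ge EI_n^*$ now follows from Fatou's lemma. $\blacksquare$

**Theorem 4.1.** *Let $\tau<1$. Then $cr_n\le M_n^*\le Cr_n$ for large $n$, and*
$$I_n^*/M_n^*\to1\quad\text{almost surely and in }L_1.$$
*If $\tau=0$, then with $\rho=3\pi/5^{3/2}$,*
$$M_n^*\sim\frac{5}{4\pi}\,\rho^{4/5}\,r_n.\tag{4.4}$$
*This value is attained asymptotically by the Epanechnikov kernel with standard deviation $\rho^{1/5}/\lambda_n$.*

**Proof.** By Lemma 4.2, every subsequence contains a further one to which Lemma 4.3 applies. The event $\Omega_0$ does not depend on the subsequence. This proves the bounds and the almost sure convergence. Since $E(I_n^*/M_n^*)\le1$, convergence in $L_1$ follows from the lemmas of Fatou and Scheffé.

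If $\tau=0$, Lemma 4.2 shows that $\mu_n$ converges to the unit mass at zero. Then $J_\mu(K)=\sigma_K^4/4+v(K)$. Rescaling to $R(K)=3/5$ and using (2.6) with $L=1$, we find $\sigma_Kv(K)\ge\rho$, with equality for $\frac34(1-x^2)_+$. The minimum of $\sigma^4/4+\rho/\sigma$ is $\frac54\rho^{4/5}$, attained at $\sigma=\rho^{1/5}$. The last assertion follows from (2.5). $\blacksquare$

Combining the theorem with Lemma 3.2 and (2.4), we get the following.

**Corollary.** *If $\tau<1$, then*
$$\frac{\hat I_n}{I_n^*}-\frac{S_n}{M_n^*}\to0\quad\text{almost surely},\qquad\frac{E\hat I_n}{EI_n^*}-\frac{S_n}{M_n^*}\to0.\tag{4.5}$$

## 5. A necessary and sufficient condition for superiority of the sinc estimator

**Theorem 5.1.** *If $\tau\le1/2$, then*
$$\frac25\,\tau^{1/5}\le\limsup_{n\to\infty}\frac{S_n}{M_n^*}\le4\,\tau^{1/5}.$$
*The left inequality holds for every $\tau\in[0,1]$.*

**Proof.** The normal kernel with $\psi(u)=e^{-u^2}$ has $q_K\le1$ and $v(K)=\sqrt{\pi/8}<0.63$. By (2.5), $\pi M_n^*\le1.63\,r_n$. Lemma 2.2 now gives the left inequality.

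Let $\tau\le1/2$, and let $\mu$ be a limit point of $\mu_n$. By Lemma 4.2, $\mu[0,u]\ge\frac12\min(1,u^2)$ for all $u>0$. Let $Y,Y'$ be independent with symmetric density $K$, and put $U=\max(|Y|,|Y'|)$. For $u\le2/U$ we have $m(u,Y)\ge Y^2/3$, and likewise for $Y'$. Hence
$$\int q_K\,d\mu=E\int m(u,Y)m(u,Y')\mu(du)\ge\frac1{18}E\big[Y^2Y'^2\min(1,4/U^2)\big]\ge\frac1{18}\{E\min(Y^2,4)\}^2.$$
By (2.6) with $L=2$ and the Cauchy–Schwarz inequality,
$$16\le\Big\{E\min(Y^2,4)+\Big(\frac{512\,v(K)}{15\pi}\Big)^{1/2}\Big\}^2\le\Big(18+\frac{512}{15\pi}\Big)J_\mu(K)\le32\,J_\mu(K).$$
So $\liminf\pi M_n^*/r_n\ge1/2$ by Lemma 4.3. Lemma 2.2 gives the right inequality. $\blacksquare$

We now come to the main result.

**Theorem 5.2.** *For a square integrable density $f$, the following are equivalent.*

(a) *The function $\int_0^\lambda t^4|\varphi(t)|^2dt$ is slowly varying, that is, (1.2) holds.*

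(b) *$S_n=o(\inf_{h>0}M_n(K_h))$ for at least one symmetric conventional kernel with finite variance.*

(c) *$S_n=o(\inf_{h>0}M_n(K_h))$ for every conventional kernel.*

(d) *$S_n=o(M_n^*)$.*

(e) *$\hat I_n=o(I_n^*)$ almost surely.*

(f) *$E\hat I_n=o(EI_n^*)$.*

**Proof.** Under (a), $\tau=0$ by Lemma 2.1. Theorem 5.1 gives (d), and then (4.5) gives (e) and (f). Clearly (d) implies (c), and (c) implies (b).

Each of (b), (e) and (f) implies $S_n=o(r_n)$. For (b) this follows from (2.5). For (e) and (f), note that $EI_n^*\le M_n^*\le Cr_n$ by (2.5). Either statement therefore gives $\hat I_n/r_n\to0$ in probability, and Lemma 3.2 applies.

Finally, $S_n=o(r_n)$ forces $\tau=0$ by Lemma 2.2, and (a) follows from Lemma 2.1. $\blacksquare$

**Corollary.** *Statements (a)–(f) hold if*
$$\sup_{\lambda>0}\int_\lambda^{2\lambda}t^4|\varphi(t)|^2dt<\infty,$$
*that is, if $f$ belongs to the Besov space $B^2_{2,\infty}$. In particular, they hold if $|\varphi(t)|=O(t^{-5/2})$ or if $f''\in L_2$.*

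**Proof.** Either $H$ has a finite positive limit, or $H\to\infty$ and $H(2\lambda)/H(\lambda)\le1+C/H(\lambda)$. In both cases (1.2) holds. $\blacksquare$

Theorem 4.1 of Glad, Hjort and Ushakov (2007) is the special case that (1.1) implies (c).

## 6. Comparison of the constants

In this section $T$ is regularly varying with index $-p$, where $0<p<4$. This is so if $|\varphi(t)|\sim ct^{-\alpha}$ with $1/2<\alpha<5/2$, and then $p=2\alpha-1$.

For symmetric $K\in\mathcal K$ put
$$b_p(K)=\int_0^\infty\frac{(1-\psi(t))^2}{t^{p+1}}dt,\qquad G_K(p)=p\,b_p(K)\,v(K)^p,\qquad\gamma(p)=\inf_KG_K(p).$$
The quantity $G_K(p)$ does not change when $K$ is rescaled. By the truncation used in Lemma 4.3, the infimum may be restricted to $\mathcal K_0$. For such kernels $G_K$ is finite and smooth on $(0,4)$.

For a kernel of fixed shape, asymptotics of the following kind are known (Cline, 1990). Section 4 allows us to optimize over all conventional kernels before passing to the limit.

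**Lemma 6.1.** *We have $\tau=1-p/4$, $\gamma(p)>0$ and $S_n/M_n^*\to\gamma(p)^{-1/(p+1)}$.*

**Proof.** Integration by parts and Karamata's theorem (Feller, 1971) give
$$\lambda^4B(\lambda)=4\int_0^\lambda t^3T(t)dt\sim\frac4{4-p}\lambda^4T(\lambda).$$
Thus $T/B\to\tau=1-p/4$, and $\int_u^\infty|a_n|^2=T(u\lambda_n)/r_n\to\tau u^{-p}$ for $u>0$. These functions of $u$ are monotone, so
$$s_n/r_n\to s_\infty=\min_{u>0}(\tau u^{-p}+u).$$

Also $\mu_n$ converges vaguely on $(0,\infty)$ to $\mu(du)=\tau p\min(1,u^4)u^{-p-1}du$. This measure has mass one, so the convergence is weak. With $u=v(K)/h$,
$$J_\mu(K_h)=\tau p\,b_p(K)h^p+v(K)/h=\tau G_K(p)u^{-p}+u.$$
Minimizing over $h$ and $K$ gives $J(\mu)=\gamma(p)^{1/(p+1)}s_\infty$. Apply Lemma 4.3. $\blacksquare$

**Lemma 6.2.** *We have $\gamma(p)<1$ for $0<p\le3.4$, and $\gamma(3.6)>1$.*

**Proof.** For $\psi(t)=e^{-t^2}$, the function $(1-\psi)^2$ is the distribution function of a positive variable $\eta$, and $G_K(p)=E(v(K)/\eta)^p$. Here $b_3=\frac12\Gamma(-\frac32)(2^{3/2}-2)$ and $v=\sqrt{\pi/8}$, so
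$$G_K(3)=\pi^2(2-\sqrt2)/8<1.$$
Lyapunov's inequality gives $G_K(p)<1$ for all $p\le3$.

For $2<p<4$ we use the classical integral
$$\int_0^\infty\Big(\cos tx-1+\frac{t^2x^2}2\Big)\frac{dt}{t^{p+1}}=c_p|x|^p,\qquad c_p=\frac{\pi}{2\Gamma(p+1)|\sin(\pi p/2)|}.$$
Let $Y,Y'$ be independent with density $K$. Expanding $(1-\cos tY)(1-\cos tY')$, we find
$$b_p(K)=c_p\,E\big[\tfrac12|Y+Y'|^p+\tfrac12|Y-Y'|^p-|Y|^p-|Y'|^p\big].\tag{6.1}$$

Take $K(x)=\frac34(1-x^2)_+$. Then $v=3\pi/5$, and $Y\pm Y'$ has density $\frac3{160}(32-40z^2+20|z|^3-|z|^5)$ on $[-2,2]$. Hence
$$b_p=\frac{6c_p}{(p+1)(p+3)}\Big\{\frac{12\cdot2^p}{(p+4)(p+6)}-1\Big\}.$$
This gives $b_3=11\pi/1008$ and $b_3v^3<0.23$. Further, $c_{3.4}<0.1916$, $b_{3.4}<0.0336$ and $v^{3.4}<8.64$, so $b_{3.4}v^{3.4}<0.291$. By Hölder's inequality, $b_pv^p$ is log-convex in $p$. Therefore $G_K(p)<3.4\cdot0.291<1$ on $[3,3.4]$.

Now let $p=3.6$, and let $K$ be any symmetric kernel, scaled so that $R(K)=3/5$. All coefficients $\binom p{2k}$ are positive. So for $0\le y\le x$,
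$$\tfrac12(x+y)^p+\tfrac12(x-y)^p-x^p-y^p\ge\Big\{\binom p2-1\Big\}x^{p-2}y^2\ge3.68\min(x^2,1)\min(y^2,1).$$
By (2.6), $E\min(Y^2,1)\ge1/5$. Since $c_{3.6}>0.1997$ and $(3\pi/5)^{3.6}>9.79$, formula (6.1) gives
$$G_K(3.6)\ge3.6\cdot0.1997\cdot3.68\cdot9.79/25>1.03.\qquad\blacksquare$$

The next lemma shows that $\gamma$ crosses the level one only once.

**Lemma 6.3.** *If $K\in\mathcal K_0$, $3.4\le p<4$ and $G_K(p)\ge1$, then $(\log G_K)'(p)>0.4$.*

**Proof.** Rescale so that $v(K)=1$, and put $g=(1-\psi)^2$. Let $\xi$ have density $p\,g(t)t^{-p-1}/G_K(p)$ on $(0,\infty)$. Then
$$(\log G_K)'(p)=1/p-E\log\xi.$$
Since $g\le4$, we have $P(\xi>u)\le4u^{-p}$. For $u_0=16^{1/p}$ this gives
$$P(\xi\le u_0)\ge\tfrac34,\qquad E\{\log(\xi/u_0)\}_+\le\tfrac1{4p}.$$

The inequality $1-\psi(2t)\le4(1-\psi(t))$ gives $g(t)\ge g(2t)/16$. Hence $P(\xi\le u/2)\ge2^{p-4}P(\xi\le u)$, and
$$E\{\log(u_0/\xi)\}_+\ge\log2\sum_{k\ge1}P(\xi\le2^{-k}u_0)\ge\frac{3\log2}{4(2^{0.6}-1)}>1.$$
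Therefore $(\log G_K)'(p)\ge1-(\log16-\frac34)/p>0.4$. $\blacksquare$

**Theorem 6.1.** *There is an absolute constant $p_*\in(3.4,\,3.6)$ with the following property. If $T$ is regularly varying with index $-p$, $0<p<4$, then*
$$\lim_{n\to\infty}\frac{S_n}{M_n^*}=\lim_{n\to\infty}\frac{\hat I_n}{I_n^*}=\gamma(p)^{-1/(p+1)}\quad\text{almost surely}.$$
*This limit is greater than one for $p<p_*$, equal to one for $p=p_*$, and less than one for $p>p_*$.*

**Proof.** The limits are given by Lemma 6.1 and (4.5).

As an infimum of continuous functions, $\gamma$ is upper semicontinuous. By Lemma 6.2, $p_*=\min\{p:\gamma(p)\ge1\}$ exists and lies in $(3.4,\,3.6]$. Every $K\in\mathcal K_0$ has $G_K(p_*)\ge1$. So Lemma 6.3 gives
$$\gamma(p)\ge e^{0.4(p-p_*)}>1,\qquad p_*<p<4.$$

It remains to show that $\gamma(p_*)\le1$, which also excludes $p_*=3.6$. Take $3<p_j\uparrow p_*$ with $p_j<p_*$, and symmetric kernels $K^{(j)}$ with $v(K^{(j)})=1$ and $p_jb_{p_j}(K^{(j)})<1$. Let $\psi_j$ be their characteristic functions. For $d\le1$ we have $\int_0^d(1-\psi_j)^2\le d^4$, and hence $d^{-1}\int_0^d(1-\psi_j)\le d^{3/2}$. The kernels are therefore tight. By Fatou's lemma, a weak limit point has a density $K\in\mathcal K$ with $v(K)\le1$ and $p_*b_{p_*}(K)\le1$. Thus $G_K(p_*)\le1$. $\blacksquare$

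The constant $p_*$ is the unique root of $\gamma(p)=1$. We have no closed form for it.

## 7. Examples

*7.1. Gamma distribution.* For shape parameter $\alpha>1/2$ we have $|\varphi(t)|^2=(1+t^2)^{-\alpha}$. Put $\alpha_*=(p_*+1)/2\in(2.2,\,2.3)$. Theorems 5.2 and 6.1 give Table 1.

**Table 1**

| shape | limit of $S_n/M_n^*$, and almost sure limit of $\hat I_n/I_n^*$ |
|---|---|
| $1/2<\alpha<\alpha_*$ | in $(1,\infty)$ |
| $\alpha=\alpha_*$ | $1$ |
| $\alpha_*<\alpha<5/2$ | in $(0,1)$ |
| $\alpha\ge5/2$ | $0$ |

The conditions (1.1) and $f''\in L_2$ both cover only $\alpha>5/2$. At $\alpha=5/2$, which is a rescaled $\chi^2_5$ distribution, $T(\lambda)\sim\lambda^{-4}/4$ and $H(\lambda)\sim\log\lambda$. Hence $s_n\sim\frac54n^{-4/5}$ and $\lambda_n^5\sim\frac15n\log n$, and (4.4) gives
$$S_n/M_n^*\sim\rho^{-4/5}(5/\log n)^{1/5}.$$

*7.2. The bound $O(t^{-5/2})$ cannot be weakened.* Let $w(t)\to\infty$ arbitrarily slowly. Take a nonzero smooth even function $\chi$ with values in $[0,1]$, supported in $1\le|t|\le2$. Let $g$ be its inverse Fourier transform. Then $\int g=0$, and $|g(\omega x)|\le C/(1+x^2)$ for $\omega\ge1$. If $\omega_1$ is large and $\omega_k$ grows fast enough, then
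$$f(x)=\frac1{\pi(1+x^2)}+\sum_{k\ge1}2^k\omega_k^{-3/2}g(\omega_kx)$$
is a density, and its characteristic function
$$\varphi(t)=e^{-|t|}+\sum_{k\ge1}2^k\omega_k^{-5/2}\chi(t/\omega_k)$$
satisfies $|\varphi(t)|\le w(t)t^{-5/2}$ for large $t$.

However, $H(2\omega_k)-H(\omega_k)\sim c4^k$, while $H(\omega_k)=O(4^k)$. So (1.2) fails, and with it every statement of Theorem 5.2.

*7.3. A conventional kernel can win by an unbounded factor.* Let $\varepsilon_k=\omega_k^{-2}\log\omega_k$, with $\omega_1$ large and $\omega_k$ growing rapidly, and put
$$f(x)=\frac{1-\cos x}{\pi x^2}\Big(1+\sum_{k\ge1}\varepsilon_k\cos\omega_kx\Big).$$
For $t\ge0$,
$$\varphi(t)=(1-t)_++\tfrac12\sum_{k\ge1}\varepsilon_k(1-|t-\omega_k|)_+.$$
Thus $f$ is a density that belongs to every $L_2$ Sobolev space of order less than two. For $n=\lfloor\omega_k/\varepsilon_k^2\rfloor$ we have $s_n\ge\min\{T(\omega_k-1),(\omega_k-1)/n\}$, and so $S_n\ge c\varepsilon_k^2$.

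Let $K$ be the density of $(2\pi N+U/k)/\omega_k$. Here $N$ is uniform on the integers in $[-k^2,k^2]$, and $U$ is independent of $N$ and uniform on $[-1,1]$. Then $R(K)\le\omega_k/k$ and $1-\psi(t)\le Ck^4t^2/\omega_k^2$. For $|t-\omega_k|\le1$, periodicity of the cosine gives $1-\psi(t)\le(1/k+8k^2/\omega_k)^2$. By (2.2),
$$\pi M_n(K)\le\frac{Ck^8H(\omega_{k-1}+1)}{\omega_k^4}+\varepsilon_k^2\Big(\frac1k+\frac{8k^2}{\omega_k}\Big)^4+4\sum_{j>k}\varepsilon_j^2+\frac{\pi\omega_k}{kn}.$$
The value $H(\omega_{k-1}+1)$ depends only on $\omega_1,\dots,\omega_{k-1}$. So the right side is $o(\varepsilon_k^2)$ if $\omega_k$ grows fast enough, and then $\limsup S_n/M_n^*=\infty$.

Some restriction on $\tau$ is therefore needed for the lower bound on $M_n^*$ in Theorem 4.1 and for the upper bound in Theorem 5.1.

## References

Cline, D.B.H. (1990). Optimal kernel estimation of densities. *Ann. Inst. Statist. Math.*, **42**, 287–303.

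Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

Davis, K.B. (1975). Mean square error properties of density estimates. *Ann. Statist.*, **3**, 1025–1030.

Davis, K.B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.*, **5**, 530–535.

Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.*, **14**, 153–158.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2007). Density estimation using the sinc kernel. Preprint Statistics No. 2/2007, NTNU, Trondheim; arXiv:2605.07967.

Hjort, N.L. and Ushakov, N.G. (1999). Upper bounds for the I-MSE and max-MSE of kernel density estimators. Report, University of Oslo; arXiv:2602.20815.

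Kabgani, A. and Lotfian, E. (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, **28**, 863–884.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.*, **12**, 1285–1297.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.*, **34**, 480–491.
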